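# What Survives a Weak Communication Failure? The Worst-Case Guarantee of Log-Linear Learning in Resource Allocation Games Is the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game-theoretic design for a multiagent system usually carries two guarantees. The price of anarchy holds at every equilibrium, and a better guarantee, often full optimality, holds at the equilibria that log-linear learning selects. We determine what remains when agents lose sight of weakly coupled agents and substitute proxy payoffs. The setting is resource allocation with arbitrary sets of resources as actions, arbitrary nonnegative welfare curves, and any nonnegative, nonconstant local utility rule that rewards a sole user. As the total strength of the failed links tends to zero, the worst-case guarantee tends to exactly the price of anarchy. One arbitrarily weak one-way failure suffices to bring it down to that level, even if the proxy evaluator and the common noise level are chosen after the game is known. For submodular welfare with marginal-contribution utilities, the guarantee drops from $1$ to $1/2$. We also show that the loss is due to the dynamics. If welfare is the potential and agents have ranks, default actions and a little memory, a modified rule tolerates any fixed set of failures, with long-run loss linear in their total strength.

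## I. Introduction

A common way to coordinate a team without a central controller is to give each agent a utility function and let the agents learn [2]. The resulting game may have many equilibria, and the fraction of the optimal welfare guaranteed at all of them is the *price of anarchy*. A designer can usually do better. With marginal-contribution utilities, log-linear learning concentrates on the welfare maximizers [3], [4]. In covering problems, for example, it raises the guarantee from $1/2$ to $1$ [5], [8].

This improvement assumes that agents observe one another. Brown, Borowski and Marden [1] asked what happens when one agent cannot observe another that barely affects its payoff. They constructed potential games in which almost all welfare is lost, however the affected agent evaluates its options. Their stated goal was to find the best guarantee available in meaningful classes of games. Their examples leave this open for the structured classes used in design, because general potential games have arbitrarily bad equilibria even with perfect communication.

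A small example shows why structure gives limited protection. Three players each choose a point of a cycle $\mathbb Z_T$, and they pay the following penalties for some small $\delta>0$.

| Players | Each pays | When |
|---|---|---|
| 1 and 2 | $3\delta$ | $a_1\ne a_2$ |
| 2 and 3 | $2\delta$ | $a_2\ne a_3$ |
| 1 and 3 | $\delta$ | $a_1\ne a_3+1$ |

With full information, agreement on any point is a strict equilibrium. Now hide Player 2 from Player 1. Every action of Player 1 faces the same list of possible penalties in the first row, so she moves to $a_3+1$. Player 2 follows her, Player 3 follows Player 2, and the three travel around the cycle forever. The failure has created a clock. We show that such a clock can steer an arbitrarily large population into a bad equilibrium, one agent at a time.

This paper answers three questions.

1. What guarantee survives weak communication failures in a given class of resource allocation games?
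2. Can the evaluator, the noise level or the utility design improve it?
3. Can a different learning rule recover the optimum?

Our main result is that *the surviving guarantee is the price of anarchy of the failure-free class*. It holds for the designs of Section II, in which utility rules are nonnegative and nonconstant and actions may be arbitrary sets of resources.

In Section III, Theorem 1 shows that one arbitrarily weak failure can leave a game with a single pure equilibrium, essentially as bad as the worst equilibrium in the entire class. No noise level does better in that game. In Section IV, Theorem 2 gives a matching bound for any number of failures of small total strength. Hence the most resilient utility design is the one with the best price of anarchy. In Section V, Theorem 6 gives a rule that tolerates any fixed set of failures when welfare is the potential. This addresses the questions about multiple failures and memory raised at the end of [1].

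Several lines of work are close to ours.

- Perturbation bounds for log-linear learning [9], [10] deteriorate with the number of action profiles, so they give no guarantee for a whole class.
- Work on denied information has studied the equilibria that arise when links of arbitrary strength are removed [11], [12]. Collins, Hill and Brown [13] show that, in a class of single-selection covering games, pruning such links can make any strict equilibrium unique.
- Hill, Collins and Brown [14] study the noise level as a way to balance nominal performance against performance under failures. Theorem 1 gives the worst-case limit of that approach in our setting.
- Poor outcomes can also be produced by adversarial cost perturbations [15], state-dependent mutation rates [16], or a deviant learner [17]. In our games every agent follows the prescribed rule, and the only defect is one fixed missing link.

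The idea that small payoff errors accumulate along long paths comes from [1] and [15]. Theorem 2 adapts the robust price-of-anarchy arguments of [18]. Our main contribution is Theorem 1, which shows that this bound cannot be improved in any of the classes considered.

## II. Model

### A. Resource allocation games

A *resource type* is a pair $(w,g)$. Here $w:\{0,1,\dots\}\to\mathbb R_{\ge0}$ is a welfare curve with $w(0)=0$, and $g:\{1,2,\dots\}\to\mathbb R_{\ge0}$ is a utility rule with $g(1)>0$. A *design* $\mathcal D$ is a set of types, at least one of which has nonconstant $g$. Without this last condition the players would not interact. We assume neither monotonicity nor concavity.

A game in the class $\mathcal G(\mathcal D)$ has finitely many players and resources. Resource $r$ has a type $(w_r,g_r)\in\mathcal D$ and a value $v_r\ge0$. The action set $\mathcal A_i$ of Player $i$ is any nonempty family of sets of resources, and $\mathcal A=\prod_i\mathcal A_i$. If $|a|_r$ is the number of users of $r$ at $a\in\mathcal A$, then

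$$
W(a)=\sum_r v_r\,w_r(|a|_r),\qquad U_i(a)=\sum_{r\in a_i}v_r\,g_r(|a|_r).
$$

Values are scaled so that $\max W=1$. These are potential games [19]. For the *marginal-contribution* rule $g(z)=w(z)-w(z-1)$, the potential is $W$ itself. The price of anarchy is

$$
\mathrm{PoA}(\mathcal D)=\inf\{W(a): G\in\mathcal G(\mathcal D),\ a\text{ is a pure Nash equilibrium of }G\}.
$$

We fix any one type in $\mathcal D$ and put $\kappa=w(1)/g(1)$.

### B. Modeling communication failures

We use the definitions of [1], allowing several failures. Player $j$ is *$\epsilon$-inconsequential* to Player $i$ if changing $a_j$ alone never changes $U_i$ by more than $\epsilon$. Let $\epsilon_{ij}$ be the least such $\epsilon$. A *failure set* $F$ consists of ordered pairs $(i,j)$, meaning that $j$ is hidden from $i$. Its *strength* is $\sum_{(i,j)\in F}\epsilon_{ij}$.

For each of her actions, an affected player lists the utilities that she could receive as the hidden actions vary. She applies an *evaluator* $f$ to this list to obtain a proxy payoff $\tilde U_i$. An evaluator is *acceptable* if it ignores the order of the list and strictly increases when all entries strictly increase. It is *bounded* if its value also lies between the least and greatest entries. The maximum, minimum and mean are examples. Unaffected players have $\tilde U_i=U_i$. The payoffs $\tilde U_i$ define the *reduced game* $G_f$.

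### C. Online learning

In log-linear learning with parameter $\beta\ge0$, a uniformly chosen player $i$ updates at each step. She selects $b\in\mathcal A_i$ with probability proportional to $\exp(\beta\tilde U_i(b,a_{-i}))$. Let $\pi_\beta$ be the stationary distribution and $\pi_\infty$ its limit as $\beta\to\infty$. The profiles in the support of $\pi_\infty$ are *stochastically stable*.

### D. Assessing the resilience of a design

We allow the designer to choose the evaluator and the noise level after seeing both the game and the failures:

$$
\mathrm{Res}_\epsilon(\mathcal D)=\inf_{\substack{G\in\mathcal G(\mathcal D)\\ F\text{ of strength}\le\epsilon}}\ \ \sup_{\substack{f\text{ bounded}\\ \beta\in[0,\infty]}}\ \mathbb E_{\pi_\beta}W .
$$

For marginal-contribution designs, $\mathrm{Res}_0(\mathcal D)=1$.

## III. One weak failure erases the benefit of equilibrium selection

Proofs appear in the Appendix unless they are given in the text.

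**Theorem 1.** *Let $\mathcal D$ be any design and let $\gamma,\epsilon>0$. There is a game $G\in\mathcal G(\mathcal D)$ in which Player 2 is $\epsilon$-inconsequential to Player 1, such that the following hold for $F=\{(1,2)\}$ and every acceptable evaluator $f$.*

*(i) The reduced game has exactly one pure Nash equilibrium $a^\dagger$. It is strict, it can be reached from every profile by best replies, and*
$$W(a^\dagger)\le \mathrm{PoA}(\mathcal D)+\gamma .$$

*(ii) For every $\beta\in[0,\infty]$,*
$$\mathbb E_{\pi_\beta}W\le \mathrm{PoA}(\mathcal D)+\gamma .$$

*If only (i) is required, the number of players can be chosen independently of $\epsilon$.*

Part (i) reaches beyond log-linear learning. Any algorithm that settles on a pure equilibrium of the perceived game, with or without memory, must settle on $a^\dagger$. This profile is also the only stochastically stable state of every regular perturbation of the asynchronous best-reply process, since such states lie in recurrent classes of that process [20]. The last sentence of the theorem shows that the link is not weak merely because the population is large.

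The proof places many copies of a game with a bad equilibrium around a ring. The clock from the introduction moves a few additional agents on and off the resources. They temporarily reproduce the loads of the bad equilibrium around one agent, who then adopts her equilibrium action. The same few agents serve the whole ring, so their own effect on welfare is negligible. For part (ii), one clock serves rings of very different payoff scales. At any noise level, every ring but one is either held at the bad equilibrium or playing almost at random.

## IV. Can many weak failures do more harm than one?

### A. A matching guarantee

In the worst case they do almost no additional harm, whatever the size of the game.

**Theorem 2.** *For every $G\in\mathcal G(\mathcal D)$, every failure set of strength at most $\epsilon$, every bounded evaluator and every $\beta\in(0,\infty]$,*
$$
\mathbb E_{\pi_\beta}W\ \ge\ \mathrm{PoA}(\mathcal D)-\kappa\Big(2\epsilon+\frac{\log|\mathcal A|}{\beta}\Big).
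$$

Taking $\beta=\infty$ and combining this with Theorem 1 gives the main result.

**Corollary 3.** *For every design $\mathcal D$ and every $\epsilon>0$,*
$$
\mathrm{PoA}(\mathcal D)-2\kappa\epsilon\ \le\ \mathrm{Res}_\epsilon(\mathcal D)\ \le\ \mathrm{PoA}(\mathcal D).
$$

For marginal-contribution designs, the optimistic measure $Q^-_{\rm SS}$ of [1] is the worst-case welfare of the best stochastically stable profile. By Theorems 1 and 2, it obeys the same two bounds for every bounded evaluator. The problem of choosing the best evaluator in these classes is therefore settled up to $2\kappa\epsilon$: all bounded evaluators are equally good.

### B. Consequences for utility design

By Corollary 3, maximizing $\lim_{\epsilon\downarrow0}\mathrm{Res}_\epsilon$ over utility rules is the same problem as maximizing the price of anarchy, which has been studied extensively [6], [7].

Consider covering, where $w(z)=1$ for all $z\ge1$. The marginal-contribution rule has price of anarchy $1/2$. The best possible value is $1-1/e$, attained by Gairing's rule [6], [7]. Improving on $1/2$ sacrifices the optimality of the best equilibrium [8], so with perfect communication a designer using log-linear learning prefers marginal contribution. An arbitrarily weak failure reverses this preference.

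The value $1/2$ extends to welfare functions that are not sums over resources.

**Corollary 4.** *Consider the games with $W(a)=h(\bigcup_i a_i)$ and $U_i(a)=W(a)-W(\emptyset,a_{-i})$, where $h$ is monotone and submodular with $h(\emptyset)=0$. For every $\epsilon>0$, this class has $\tfrac12-\epsilon\le\mathrm{Res}_\epsilon\le\tfrac12$.*

### C. Congestion costs

In the cost version of the model, $U_i(a)=-\sum_{r\in a_i}v_rg_r(|a|_r)$, and $W$ is a social cost scaled so that $\min W=1$. The price of anarchy $\mathrm{PoA}^{\rm c}$ is the supremum of $W$ over pure equilibria.

**Proposition 5.** *Suppose that $\mathrm{PoA}^{\rm c}$ is finite and some type has $w(1)>0$. Under failures of strength at most $\epsilon$ and any bounded evaluator,*
$$\mathbb E_{\pi_\infty}W\le(1+2\kappa\epsilon)\,\mathrm{PoA}^{\rm c}.$$
*Conversely, for all $\gamma,\epsilon>0$, some game with one failure of strength at most $\epsilon$ has $\mathbb E_{\pi_\beta}W\ge\mathrm{PoA}^{\rm c}-\gamma$ for every acceptable evaluator and every $\beta\in[0,\infty]$.*

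In affine congestion games, potential minimizers cost at most twice the optimum. One weak failure raises the worst case to the price of anarchy, which is $5/2$ [21].

## V. Recovering the optimum by yielding

A weak failure removes very little information, so a different rule might avoid the loss. It was observed in [1] that severing further links can restore performance in identical-interest games. We turn that observation into a rule for all potential games.

Rank the players $1,\dots,n$, and give each a commonly known default action $0$. Each player can evaluate her own utility at any profile. Player $i$ stores a set $S_i$, initially the players $j<i$ whom she observes. Write $(b,a_{S_i},0)$ for the profile in which $i$ plays $b$, the members of $S_i$ play as in $a$, and everyone else plays $0$. The *yielding rule* has three parts.

1. If $i$ is selected and observes some $j>i$ with $a_j\neq0$, she keeps her action.
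2. If she is selected and observes no such player, she chooses $b$ with probability proportional to $\exp(\beta U_i(b,a_{S_i},0))$.
3. If she sees some $j\in S_i$ change action while $a_i\ne0$, she permanently removes $j$ from $S_i$.

The third part detects one-way failures without messages, since a player who fails to yield to $i$ must be unable to see $i$. No player needs to know $\epsilon$ or the failures of others.

**Theorem 6.** *Let $G$ be any finite potential game with potential $W$ and $\max W=1$. Fix a failure set of strength at most $\epsilon$, and let $0<\beta<\infty$. Under the yielding rule, from any initial profile,*
$$
\lim_{t\to\infty}\mathbb E\,W(a(t))\ \ge\ 1-4\epsilon-\frac{\log|\mathcal A|}{\beta}.
$$

The proof writes $W$ as a sum of ordered marginal contributions, a device also used in priority-based utility design [22]. The theorem concerns the long run only, and the rule may be slow.

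Linear loss is unavoidable for any rule in which players know only their own utilities and observations. Take two players with actions in $\{0,1\}$, hide Player 2 from Player 1, and for $\epsilon\le1/2$ set
$$U_1=\epsilon\mathbf 1[a_1=a_2],\qquad U_2=W=U_1+(1-\epsilon)\mathbf 1[a_2=\tau].$$
Player 1 learns nothing about $\tau\in\{0,1\}$. For one value of $\tau$ she is therefore wrong at least half the time, which costs at least $\epsilon/2$.

## VI. Conclusions

For resource allocation games with proxy payoffs, the price of anarchy is exactly the part of the worst-case guarantee of log-linear learning that survives weak communication failures. Neither the evaluator nor a common noise level changes this. A designer can respond by optimizing the price of anarchy or by changing the dynamics.

Our constructions use large games and actions containing many resources. It remains open whether the same law holds when each agent selects a single resource, and whether the guarantee of Theorem 6 can be combined with fast convergence in structured games.

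## APPENDIX: Proofs

Actions that would coincide as sets are kept distinct by adding resources of value zero.

### Realizing penalties with resources

A *penalty* between players $i$ and $j$ is a finite sum
$$\phi(a_i,a_j)=\sum_t c_t\,\mathbf 1[a_i\in X_t]\,\mathbf 1[a_j\in Y_t],\qquad c_t\ge0 .$$
Its *mass* is $\sum_t c_t$.

**Lemma 7.** *There is a constant $c_0$, depending only on $\mathcal D$, with the following property. Given a penalty $\phi$ of mass $c$, one can add resources so that:*

- *$U_i$ changes by $-\phi$ plus a constant;*
- *$U_j$ changes by $-\phi$ plus a function of $a_i$;*
- *$W$ increases at each profile by an amount in $[0,c_0c]$.*

*The only other players involved are a fixed number of single-action players, who can be shared among all penalties.*

*Proof.* It suffices to treat $\phi=c\mathbf 1_X\mathbf 1_Y$. Fix a type and a load $z$ with $g(z)\ne g(z+1)$. Create a resource of that type with value $v=c/|g(z)-g(z+1)|$, used by $z-1$ single-action players.

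Suppose that $g(z+1)<g(z)$. Add the resource to the actions in $X$ and in $Y$. Player $i$ gains $\mathbf 1_X(vg(z)-c\mathbf 1_Y)$. Add a private resource of utility $vg(z)$ to her actions outside $X$. Her total gain is then $vg(z)-\phi$. Treat $j$ in the same way.

Suppose instead that $g(z+1)>g(z)$. Add the resource to the actions of $i$ in $X$ and the actions of $j$ outside $Y$. Give $i$ a private resource of utility $vg(z+1)$ outside $X$, and give $j$ one of utility $vg(z)$ on $Y$. Their gains are $vg(z+1)-\phi$ and $vg(z)+c\mathbf 1_X-\phi$.

The private resources exist because $g(1)>0$. In both cases we have added three resources, each of value $O(c)$ and load at most $z+1$. ∎

We need two bounds on mass.

First, suppose that each $a_i$ determines a set $S(a_i)\subseteq\mathcal A_j$ of fixed size $d$. For a uniformly random $Y\subseteq\mathcal A_j$,
$$
\mathbf 1[a_j\notin S(a_i)]=2^{d+1}\Pr\big[S(a_i)\cap Y=\emptyset,\ a_j\in Y\big].
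$$
This penalty therefore has mass at most $2^{d+1}$, and the bound persists after multiplication by $\mathbf 1[a_i\in X]$.

Second, if $0\le h\le1$, then $\mathbf 1[a_i\in X]\,h(a_j)$ has mass at most $1$, by decomposing $h$ into level sets.

### Proof of Theorem 1

Choose $G^0\in\mathcal G(\mathcal D)$ with $n$ players, resource set $R$, a pure equilibrium $x$ and an optimum $y$, such that
$$W^0(x)\le\mathrm{PoA}(\mathcal D)+\gamma/2,\qquad W^0(y)=1.$$
Put
$$M=\sum_{r\in R}v_r\max_{1\le z\le4n}\max\{w_r(z),g_r(z)\},\qquad \delta=\min\{1,\epsilon/3\}.$$
Fix $\theta\in(0,1]$ and integers $k,Z\ge1$ such that
$$
6c_0\theta n\le\gamma/8,\qquad M/k\le\gamma/8,\qquad 12nM/Z\le\gamma/8. \tag{1}
$$
The integer $L>4n$ is chosen last.

We work with unnormalized values. Normalization only rescales $\beta$ for the unaffected players, and the only fact we use about Player 1 is which action she ranks first.

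**Step 1: The rings.** For $j=1,\dots,k$, let $m_j=L^{3^{j-1}}$ and $\lambda_j=L/m_j$. Ring $j$ consists of copies $R_\ell$ of $R$, indexed by $\ell\in\mathbb Z_{m_j}$, with all values multiplied by $\lambda_j$. For each $\ell$ and each $i\in\{1,\dots,n\}$, the ring has a *worker* $p=(i,\ell)$ with these actions:

- *home*, which uses $x_i$ in $R_\ell$;
- *near*, which uses $y_i$ in $R_\ell$;
- *far*, which uses $y_i\cap x_i$ in $R_\ell$ and $y_i\setminus x_i$ in $R_{\ell+i}$;
- $Z$ *idle* actions, which use no ring resource.

We call $R_\ell$ and $R_{\ell+i}$ the *two copies of $p$*. She *intrudes* on $R_\ell$ when playing near and on $R_{\ell+i}$ when playing far. At most $2n$ workers can use any copy. We record two facts.

**(R1)** Distinct workers have distinct unordered pairs of copies, because $m_j>2n$.

**(R2)** Suppose that each resource in the two copies of $p$ has as many users other than $p$ as it has when the whole ring is home and nobody else is present. Then the ring resources pay her $\lambda_jU^0_i(x)$ at home, $\lambda_jU_i^0(y_i,x_{-i})$ at near or far, and $0$ when idle. Since $x$ is an equilibrium, no action pays more than home.

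**Step 2: The controller.** We add three clock players, a pointer and $2n$ blockers.

A *command* assigns a subset of $R\times\{-2n,\dots,2n\}$ to each blocker. Number the commands $1,\dots,C$, and set
$$K=(4n+1)M+1,\quad K'=2nK+10,\quad N=\lceil 4nK/\delta\rceil,\quad T=(C+1)N .$$

- The *clock players* 1, 2 and 3 have action set $\mathbb Z_T$. We call $a_3$ the *phase*.
- The *pointer* chooses $s$, which is either a worker or $0$.
- A *blocker* either *rests*, which we count as command $0$, or chooses a pair $(p,c)$ consisting of a target worker and a command $c\ge1$. If $p=(i,\ell)$, she then uses resource $r$ in copy $R_{\ell+d}$ of $p$'s ring, for each $(r,d)$ that $c$ assigns to her.

Clock players, the pointer and resting blockers use no ring resources. Ring loads are thus at most $4n$, and a blocker earns between $0$ and $K-1$ from them.

For $c=0,\dots,C$, let $h_c(t)=\min\{1,\operatorname{dist}(t,cN)/N\}$, using distance on the cycle $\mathbb Z_T$. For a worker $p$ of ring $j$, let $\sigma_p=\theta\lambda_j$. Use Lemma 7 to add the following penalties, with Player 1 in the role of $i$ whenever she is involved.

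| Players | Penalty |
|---|---|
| 1 and 2 | $3\delta\,\mathbf 1[a_1\ne a_2]$ |
| 1 and 3 | $\delta\,\mathbf 1[a_1\ne a_3+1]+K'\mathbf 1[a_1-a_3\notin\{0,1\}]$ |
| 2 and 3 | $2\delta\,\mathbf 1[a_2\ne a_3]+K'\mathbf 1[a_2-a_3\notin\{0,1\}]$ |
| 3 and pointer | $2\delta\,\mathbf 1[s=0,\ a_3\ne0]$ |
| 3 and each blocker | $K\,h_c(a_3)$, where $c$ is her command |
| pointer and each blocker | $2K\,\mathbf 1[\text{she has a target and it differs from }s]$ |
| pointer and each worker $p$ | $\sigma_p\big(3\cdot\mathbf 1[p\text{ not home}]+2\cdot\mathbf 1[s=p,\ p\text{ home}]+\mathbf 1[s\ne p]\big)$ |

This defines $G$. Up to terms independent of her own action, each player's utility is her ring payoff minus her penalties.

By the mass bounds, the first six rows have total mass at most a constant $c_1$ that depends only on $G^0$. The last row has total mass at most $6\theta nkL$. Writing $W_j$ for the welfare from ring $j$, we obtain
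$$
\sum_jW_j\ \le\ W\ \le\ \sum_jW_j+c_0(c_1+6\theta nkL). \tag{2}
$$
If all workers play near and all blockers rest, then $W_j=L$ for every $j$. Hence $\max W\ge kL\ge1$.

The utility $U_1$ depends on $a_2$ only through the first row. Player 2 is therefore $\epsilon$-inconsequential to Player 1, both before and after normalization.

**Step 3: Best replies in the reduced game.**

*The clock.* Let the phase be $t$. The lists of possible utilities for the different actions of Player 1 are, up to order, translates of one another. The largest translate belongs to $t+1$ alone. Her unique best reply is therefore $t+1$, for every acceptable evaluator.

Given $a_1=t+1$, Player 2 pays $2\delta$ at $t+1$, pays $3\delta$ at $t$, and pays at least $K'$ elsewhere. His unique best reply is $t+1$.

Given $a_1=a_2=t+1$, Player 3 pays at most $2nK+4$ at $t$ or $t+1$, and at least $K'$ elsewhere. Moving from $t$ to $t+1$ lowers her penalties with Players 1 and 2 by $\delta$ in total. It changes her penalties with the blockers by at most $2nK/N\le\delta/2$. Her penalty with the pointer rises only if $t=0$ and $s=0$, and then it rises by $2\delta$. Her unique best reply is thus $t+1$, except that it is $t$ when $t=0$ and $s=0$.

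So best replies by Players 1, 2 and 3, in this order, advance the phase by one unless $t=0$ and $s=0$. We call these three updates a *tick*.

*The blockers.* At phase $cN$, we have $h_c=0$ and $h_{c'}=1$ for all $c'\ne c$. At phase $0$, resting is therefore the unique best reply. At phase $cN$ with $c\ge1$ and $s=p$, the unique best reply is $(p,c)$. At any profile, an action whose target differs from $s$ pays at most $-K-1$, while resting pays at least $-K$.

*The pointer.* Relative to $s=0$, the last row charges $\sigma_p$ for choosing a worker $p$ who is home, and $-\sigma_p$ for choosing one who is not. Suppose that the phase is $0$ and all blockers rest. If all workers are home, the unique best reply is $0$. Otherwise the best replies are the workers away from home in the first ring that has any.

*The workers.* The penalties favor home over each other action by at least $\sigma_p$, and they treat all other actions equally.

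**Step 4: Sending a worker home.**

*Claim.* If $s=p$ and $p$ is not home, some sequence of best-reply updates brings $p$ home without moving any worker who is already home. Its length is bounded independently of $L$.

We leave the pointer at $p$, so ticks are always available. Any command $c$ can then be put into effect, by ticking to phase $cN$ and updating the blockers.

Let $q\ne p$ intrude on one of the two copies of $p$. Both copies of $q$ lie within distance $2n$ of $p$'s home copy. Some command therefore brings the number of users other than $q$ to exactly $2n$ on every resource of those two copies. Put it into effect.

Near and far now pay $q$ equally, so she has a best reply different from her current action. Let her take it. She is then home, idle, or intruding on her other copy, which by (R1) is not a copy of $p$. Repeating this at most $4n$ times removes all intruders other than $p$ from the two copies of $p$.

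Within those two copies, every worker other than $p$ now uses only resources belonging to her own home action. No resource there has more such users than in (R2). Put into effect the command that makes up each difference. By (R2) and the penalties, home is now the unique best reply of $p$. This proves the claim.

From any profile we can now perform a *round*:

1. Tick to phase $0$ and update the blockers, who all rest.
2. Update the pointer.
3. If it selects a worker, bring her home using the claim.

Repeated rounds bring the rings home in the order $1,\dots,k$. One more round, followed by updates of Players 1 and 2, reaches the profile $a^\dagger$ in which all workers are home, all blockers rest, $s=0$ and $(a_1,a_2,a_3)=(1,1,0)$. By Step 3 and (R2), it is a strict equilibrium.

Conversely, consider any pure equilibrium of the reduced game. The analysis of the clock forces $a_1=a_2=a_3+1$, and then $a_3=0$ and $s=0$. The blockers must then rest, and $s=0$ is a best reply only if all workers are home. So $a^\dagger$ is the only pure equilibrium.

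At $a^\dagger$, each ring has $W_j=LW^0(x)$. By (2),
$$
\frac{W(a^\dagger)}{\max W}\le W^0(x)+6c_0\theta n+\frac{c_0c_1}{kL}.
$$
This proves (i) once $L$ exceeds a threshold that does not depend on $\delta$. The number of players is then independent of $\epsilon$.

**Step 5: Every noise level.** Asymptotic notation now refers to $L\to\infty$ with the other parameters fixed, and it is uniform in $\beta$ and $f$. It suffices to treat finite $\beta$, since $\beta=\infty$ follows by taking limits.

Let $J$ be the largest $j\le k-1$ with $\beta\lambda_j\ge m_j^{3/2}$, and let $J=0$ if there is none.

*Rings $1,\dots,J$ stay home.* Suppose that $J\ge1$. Let $B$ be the set of profiles in which all workers of these rings are home and none of them is chosen by the pointer or targeted by a blocker.

Every move out of $B$ pays at least $\theta\lambda_J/2$ less than some alternative. There are three cases.

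- A worker of these rings who leaves home loses at least $\theta\lambda_J$, by (R2).
- A blocker who targets such a worker earns at least $1$ less than by resting.
- If the pointer chooses such a worker, it disagrees with every non-resting blocker. It would gain at least $\theta(\lambda_J-\lambda_k)\ge\theta\lambda_J/2$ by choosing a worker of ring $k$ instead.

Let $D=O(m_k)$ bound the number of players and the size of each action set. From any profile in $B$, the probability of leaving in one step is at most $D\exp(-\beta\theta\lambda_J/2)$.

On the other hand, $O(m_J)$ rounds lead into $B$ from any profile. Padding with updates of Player 1, we may assume that all these sequences have the same length $P=O(m_J)$. For every $\beta$, a prescribed best-reply update has probability at least $D^{-2}$. For the stationary chain it follows that
$$
\begin{aligned}
\pi_\beta(B^c)\,D^{-2P}&\le\Pr[a(0)\notin B,\ a(P)\in B]\\
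&=\Pr[a(0)\in B,\ a(P)\notin B]\ \le\ PD\exp(-\beta\theta\lambda_J/2).
\end{aligned}
$$
Since $\log D=O(\log L)$ and $m_J\ge L$,
$$
\pi_\beta(B^c)\le\exp\big(O(m_J\log L)-\theta m_J^{3/2}/2\big)=o(1).
$$
Every ring always has $W_j\le ML$. Hence
$$
\mathbb E\,W_j\le LW^0(x)+o(L)\qquad(j\le J). \tag{3}
$$

*Rings $J+2,\dots,k$ are mostly idle.* For such $j$, the choice of $J$ gives
$$
\beta\lambda_j\le\frac{\beta\lambda_{J+1}}{m_{J+1}^2}<L^{-1/2}.
$$
The payoffs of a worker's actions differ by at most $(M+3)\lambda_j$. For large $L$, each of her updates therefore selects a non-idle action with probability at most $6/Z$. The same bound holds for her stationary probability of being non-idle.

A non-idle worker uses at most two copies, and the blockers use $O(1)$ copies in total. A used copy contributes at most $\lambda_jM$, and an unused one contributes nothing. Thus
$$
\mathbb E\,W_j\le 12nML/Z+O(1)\qquad(j\ge J+2). \tag{4}
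$$

Finally, use $W_{J+1}\le ML$ for the remaining ring. Combining (2), (3) and (4) gives
$$
\frac{\mathbb E_{\pi_\beta}W}{\max W}\le W^0(x)+\frac Mk+\frac{12nM}{Z}+6c_0\theta n+o(1).
$$
By (1), this is at most $\mathrm{PoA}(\mathcal D)+\gamma$ for large $L$. ∎

### Proof of Theorem 2

It suffices to treat finite $\beta$. Let $G$ have $n$ players, let $y$ be optimal, and put $\epsilon_i=\sum_{j:(i,j)\in F}\epsilon_{ij}$. The entries of each list evaluated by Player $i$ differ by at most $\epsilon_i$. Boundedness therefore gives $|\tilde U_i-U_i|\le\epsilon_i$.

Let $b_i$ be the random action that $i$ chooses when she updates at $a$. The log-linear distribution maximizes expected proxy payoff plus $1/\beta$ times entropy. Its expected proxy payoff is thus within $\log|\mathcal A_i|/\beta$ of the maximum, so
$$
\mathbb E\big[U_i(b_i,a_{-i})\mid a\big]\ge U_i(y_i,a_{-i})-2\epsilon_i-\log|\mathcal A_i|/\beta .
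$$
In stationarity the expected change of the potential is zero, which means that $\sum_i\mathbb E[U_i(b_i,a_{-i})-U_i(a)]=0$. Therefore
$$
\sum_i\mathbb E_{\pi_\beta}\big[U_i(y_i,a_{-i})-U_i(a)\big]\le\rho:=2\epsilon+\log|\mathcal A|/\beta. \tag{5}
$$

We convert (5) into an equilibrium of another game in the class. Index the players by $\mathbb Z_n$. For each $a\in\mathcal A$ and $d\in\mathbb Z_n$, take a copy of the resources with values multiplied by $\pi_\beta(a)$. Player $i$ has two actions.

- The first uses $a_{i+d}$ in every copy $(a,d)$, together with a private resource of utility $\rho$ and welfare $\kappa\rho$.
- The second uses $y_{i+d}$ in every copy $(a,d)$.

At the profile of first actions, a deviation gains the left side of (5) minus $\rho$. This profile is therefore an equilibrium, and its welfare is $n(\mathbb E_{\pi_\beta}W+\kappa\rho)$. The profile of second actions has welfare $n$. Hence $\mathrm{PoA}(\mathcal D)\le\mathbb E_{\pi_\beta}W+\kappa\rho$. ∎

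### Proof of Corollary 4

Inequality (5) holds in every potential game. Monotonicity and submodularity give the standard bounds [5], [18]
$$\sum_iU_i(y_i,a_{-i})\ge W(y)-W(a),\qquad \sum_iU_i(a)\le W(a).$$
Letting $\beta\to\infty$ in (5) yields $1-2\,\mathbb E_{\pi_\infty}W\le2\epsilon$.

For the upper bound, the class contains all covering games with marginal-contribution utilities. Consider two resources $r,r'$ of equal value, with $\mathcal A_1=\{\{r\},\{r'\}\}$ and $\mathcal A_2=\{\{r\},\emptyset\}$. The profile $(\{r\},\emptyset)$ is an equilibrium with half the optimal welfare. Now apply Theorem 1. ∎

### Proof of Proposition 5

For the first claim, repeat the proof of Theorem 2, but attach the private resource, now of cost $\rho$, to the second action. The first actions again form an equilibrium, with social cost $n\,\mathbb E_{\pi_\beta}W$. Each copy always sees a profile of $G$, so the optimum lies between $n$ and $n(1+\kappa\rho)$. Letting $\beta\to\infty$ proves the claim.

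For the second claim, Lemma 7 and its proof hold with $-g$ in place of $g$. Start from a base game with $W^0(x)\ge\mathrm{PoA}^{\rm c}-\gamma/2$ and $W^0(y)=1$, and make two changes to the construction.

First, replace the idle actions of each worker in ring $j$ by one action that uses a private resource of value $V\lambda_j$, of a type with $w(1)>0$. Choose $V$ so that
$$Vg(1)\ge M,\qquad nVw(1)/8\ge W^0(x).$$
Second, add a single-action player with a private resource of social cost $1$. Then $\min W\ge1$, so normalization does not strengthen the failed link.

The first condition on $V$ preserves (R2). Blockers now earn between $-(K-1)$ and $0$ from ring resources, which preserves their best replies and the margin of $1$. Step 3, the rounds of Step 4, and the bound on $\pi_\beta(B^c)$ are therefore unchanged. Each ring $j\le J$ has expected cost at least $LW^0(x)-o(L)$.

For $j\ge J+2$, a worker's payoff differences are $O(\lambda_j)$. For large $L$ she thus plays the new action with probability at least $1/8$. By the second condition on $V$, the private resources of such a ring have expected cost at least $LW^0(x)$. Altogether,
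$$\mathbb E_{\pi_\beta}W\ge(k-1)LW^0(x)-o(L).$$
If all workers play near and all blockers rest, the cost is at most $kL(1+6c_0\theta n)+O(1)$. Taking $k$ large, $\theta$ small and then $L$ large proves the claim. ∎

### Proof of Theorem 6

Players with one action can be ignored. We first show that the sets $S_i$ stabilize.

If $j<i$ observes $i$, then $j$ never moves while $a_i\ne0$, so $j$ is never removed from $S_i$. Suppose instead that $j\in S_i$ does not observe $i$. From any state, the following sequence has probability bounded away from zero: Players $n,\dots,1$ return to $0$ in turn, then $i$ leaves $0$, and then $j$ leaves $0$. This sequence removes $j$. Almost surely, after finitely many steps,
$$
S_i=\{j<i: i\text{ and }j\text{ observe each other}\}\quad\text{for all }i .
$$

For these final sets, define
$$
V_i(a)=U_i(a_i,a_{S_i},0)-U_i(0,a_{S_i},0),\qquad \widehat W=\sum_iV_i .
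$$
Whether $i$ may move does not depend on $a_i$. If she may move, every $j$ with $i\in S_j$ is playing $0$, because $j>i$ and $i$ observes $j$. For these players $V_j=0$, whatever $i$ does.

Her update therefore chooses $b$ with probability proportional to $\exp(\beta\widehat W(b,a_{-i}))$. The chain is thus reversible with respect to the distribution $\hat\pi$ proportional to $\exp(\beta\widehat W)$. It is aperiodic. It is also irreducible, since players can return to $0$ in decreasing order and then adopt any actions in increasing order. So the law of $a(t)$ converges to $\hat\pi$. By the entropy bound used in the proof of Theorem 2,
$$\mathbb E_{\hat\pi}\widehat W\ge\max\widehat W-\log|\mathcal A|/\beta. \tag{6}$$

It remains to compare $\widehat W$ with $W$. The potential property gives
$$
W(a)-W(0)=\sum_i\big[U_i(a_1,\dots,a_i,0,\dots,0)-U_i(a_1,\dots,a_{i-1},0,\dots,0)\big].
$$
We obtain $V_i(a)$ from the $i$th bracket by resetting each $j<i$ outside $S_i$ to $0$, one at a time. Each reset changes the bracket by a mixed second difference of $W$ in coordinates $i$ and $j$. That difference equals the corresponding mixed difference of $U_i$, and also that of $U_j$. Its absolute value is therefore at most $2\min\{\epsilon_{ij},\epsilon_{ji}\}$.

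Each such pair $\{i,j\}$ occurs once and contains a failed link. Hence
$$|\widehat W(a)-W(a)+W(0)|\le2\epsilon\quad\text{for every }a.$$
Combining this with (6) gives $\mathbb E_{\hat\pi}W\ge1-4\epsilon-\log|\mathcal A|/\beta$. ∎
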